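# WORST-CASE RATES OF ASYMPTOTIC REGULARITY AND METASTABILITY FOR CYCLIC BREGMAN PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pischke and Kohlenbach gave a rate of metastability for the asymptotic regularity of cyclic Bregman projections onto intersecting convex sets. We determine how far this can be improved. Let $a,b$ be the inverses of moduli of consistency for the Bregman function and its conjugate, with $a(t)/\sqrt t$ and $b(t)/\sqrt t$ nonincreasing and at least a suitable absolute constant, and put $I(n)=\int_{1/n}^1dt/(a(t)b(t))$. For two sets and bounded initial distance, the worst-case Bregman length of the $n$-th step is $\exp(-\Theta(I(n)))$ up to constant factors. For any fixed number $k\ge2$ of sets, a full rate of asymptotic regularity in terms of these moduli exists if and only if $I$ is unbounded. For the function $\|\cdot\|^p/p$ on $\ell^p$, $1<p<\infty$, $p\ne2$, we construct two subspaces for which the step lengths can dominate any prescribed sequence in $\ell^{\max\{2,p\}}$. The optimal uniform rate of metastability for these subspaces iterates a nondecreasing counterfunction $\Theta(\varepsilon^{-\max\{2,p\}})$ times.

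**Keywords:** Bregman projections, asymptotic regularity, metastability, lower bounds, convex interpolation

**MSC2010 Classification:** 47J25, 41A25, 46B20.

## 1. Introduction

In a Hilbert space, a composition $T$ of metric projections is nonexpansive. The displacements $\|T^{n+1}x-T^nx\|$ therefore decrease, and a bound on the time of the first small displacement is already a rate of convergence (see [8]). Bregman projections [3] need not be nonexpansive. Their cyclic iterations onto intersecting sets are still asymptotically regular (see [11]), but a small step might now be followed by a large one.

Pischke and Kohlenbach [10] analyzed this situation in terms of moduli for the Bregman function $f$. They obtain a full rate if the iterated map is additionally nonexpansive, for the norm or for the Bregman distance [10, Corollary 5.2]. For cyclic Bregman projections they obtain a rate of metastability [10, Corollary 5.4], which locates long intervals of small steps. This leaves open when a full rate exists, and how large a rate of metastability has to be when it does not.

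In this paper we address both questions. The first is decided by an integral $I(n)$ formed from moduli of consistency for $f$ and $f^*$, subject to the growth condition in Definition 2.1. For a fixed number of sets, the $n$-th step has Bregman length $O(e^{-cI(n)})$ (Theorem 3.1). If the inverse moduli exceed a certain absolute multiple of $\sqrt t$, a suitable $f$ and two subspaces of $\ell^2$ give a lower bound of order $e^{-CI(n)}$ (Theorem 4.3). We do not determine the best constants $c,C$. For the second question we take $f=\|\cdot\|^p/p$ on $\ell^p$, $p\neq2$. Here the elementary summability estimate behind [10, Corollary 5.4] is, up to a constant, the only upper restriction on the step lengths (Theorem 5.4). This identifies the optimal rate of metastability up to a constant factor in the number of iterations (Corollary 5.5).

The full rates known to us require more of the sets. Bargetz and Medjic [1] prove linear convergence for pairs of subspaces satisfying a regularity condition. Peyré [9] proves a sublinear rate for regularized linear programs in terms of primal and dual bounds. For a different algorithm, Cai et al. [5] showed that last-iterate convergence in zero-sum games can be arbitrarily slow.

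We use three ideas from elsewhere. Comparing the last iterate with earlier ones is a device of Shamir and Zhang [12]. Prescribing an orbit and interpolating the function afterwards comes from performance estimation [6, 13]. Moving through infinitely many directions with little loss of norm is the principle of Hundal's example [7].

## 2. Preliminaries

### 2.1. Cyclic Bregman projections

Let $X$ be a real reflexive Banach space. We call $f:X\to\mathbb R$ *admissible* if it is a supercoercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Such a function has all the moduli used in [10]. Put
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla fy\rangle .$$
For a nonempty closed convex set $\Omega$, the Bregman projection $P^f_\Omega x$ is the minimizer of $D_f(\cdot,x)$ on $\Omega$. It is the unique $y\in\Omega$ with $\langle w-y,\nabla fx-\nabla fy\rangle\le0$ for all $w\in\Omega$ (see [4]). For a subspace this reads
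$$y=P^f_\Omega x\iff y\in\Omega\text{ and }\nabla fx-\nabla fy\in\Omega^\perp. \tag{2.1}$$

Let $\Omega_1,\dots,\Omega_k$ be closed convex sets with a common point $z$, indexed modulo $k$. The *orbit* of $x_0$ is given by $x_n:=P^f_{\Omega_n}x_{n-1}$. For every $v\in X$,
$$\begin{aligned}D_f(v,x_n)+D_f(x_n,x_{n-1})-D_f(v,x_{n-1})&=\langle v-x_n,\nabla fx_{n-1}-\nabla fx_n\rangle\\&\le\operatorname{dist}(v,\Omega_n)\,\|\nabla fx_{n-1}-\nabla fx_n\|.\end{aligned}\tag{2.2}$$
In particular, $D_f(z,x_n)$ is nonincreasing and
$$\sum_{n\ge1}D_f(x_n,x_{n-1})\le D_f(z,x_0).\tag{2.3}$$

Write $\operatorname{res}(x):=\max_j\|P^f_{\Omega_j}x-x\|$ and $[n;m]:=[n,m]\cap\mathbb Z$. A *rate of asymptotic regularity* is a function $\Phi$ with $\operatorname{res}(x_{ki})<\varepsilon$ for all $i\ge\Phi(\varepsilon)$. A *rate of metastability* is a function $\Phi$ with
$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\varepsilon,g)\ \forall i\in[n;n+g(n)]\ \big(\operatorname{res}(x_{ki})<\varepsilon\big).$$
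The rate in [10, Corollary 5.4] has the form $\widetilde g^{(K(\varepsilon))}(0)$, where $\widetilde g(n):=n+g(n)+1$.

### 2.2. Gauges

**Definition 2.1.** A *gauge* is an increasing homeomorphism $a$ of $[0,\infty)$ such that $a(t)/\sqrt t$ is nonincreasing and at least $1$. We say that $f$ *has gauges* $(a,b)$ on $S\subseteq X$ if for all $x,y\in S$:
$$\|x-y\|\le a(D_f(x,y)),\qquad\|\nabla fx-\nabla fy\|\le b(D_f(x,y)).$$
If $S$ is not mentioned, then $S=X$.

Thus $a^{-1}$ is a modulus of consistency for $f$ in the sense of [10, Definition 3.9]. Since $D_f(x,y)=D_{f^*}(\nabla fy,\nabla fx)$, the function $b^{-1}$ is one for $f^*$. Every gauge satisfies
$$a(\lambda t)\le\sqrt\lambda\,a(t)\quad(\lambda\ge1),\qquad\sqrt\lambda\,a(t)\le a(\lambda t)\quad(0\le\lambda\le1).\tag{2.4}$$
Given gauges $a,b$, we put
$$\gamma(t):=\frac t{a(t)b(t)},\qquad I(s):=\int_{1/s}^1\frac{dt}{a(t)b(t)}=\int_{1/s}^1\gamma(t)\frac{dt}t\quad(s\ge1).$$
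The function $\gamma$ is nondecreasing and takes values in $(0,1]$.

## 3. A rate of asymptotic regularity

An iterate at which the steps are short is close to all the sets, so it can serve as the point $v$ in (2.2). We use this once on each dyadic time scale.

**Theorem 3.1.** *Let $f$ be admissible, $z\in\bigcap_{j=1}^k\Omega_j$ and $M\ge\max\{1,D_f(z,x_0)\}$. Assume that $f$ has gauges $(a,b)$ on $\{x\mid D_f(z,x)\le M\}$. Then for all $n\ge1$:*
$$D_f(x_n,x_{n-1})\le d(n):=9kM^2\exp\left(-\frac{I(n)}{24k^{5/2}}\right).$$

*Proof.* If $n<2k$, then $I(n)\le\log 2k$ and (2.3) suffices. So let $n\ge2k$ and number the steps backwards: $d_i:=D_f(x_{n-i+1},x_{n-i})$. We may assume $d_1>0$. Put $\varepsilon:=d_1/M\le1$.

If $m+k\le n$, every $\Omega_j$ contains one of $x_{n-m},\dots,x_{n-m-k+1}$. Summing (2.2) with $v=x_{n-m}$ over the last $m$ steps therefore gives
$$\sum_{i\le m}d_i\le k\,a(d_{m+1}+\dots+d_{m+k})\sum_{i\le m}b(d_i).\tag{3.1}$$
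Let $J:=\lfloor\log_2(n/k)\rfloor$, $B_0:=[1;k]$ and $B_j:=[k2^{j-1}+1;k2^j]$ for $1\le j\le J$. Define
$$E_j:=\sum_{i\in B_j}d_i,\qquad F_j:=E_j+k\varepsilon2^{-j},\qquad U_j:=\sum_{i\le j}F_i,\qquad\phi_j:=F_j/U_j.$$
As $\varepsilon\le E_0$, we have $U_j\le3k(E_0+\dots+E_j)\le3kM$.

Fix $j\in[1;J]$ and put $\tau:=\varepsilon4^{-j}$. Some interval $[m+1;m+k]\subseteq B_j$ satisfies $d_{m+1}+\dots+d_{m+k}\le2^{1-j}E_j$. By (2.4), $a(t)\le a(\tau)\sqrt{(t+\tau)/\tau}$, and likewise for $b$. With the Cauchy–Schwarz inequality we get, for $i\le j$,
$$a(2^{1-j}E_j)\le\frac{a(\tau)}{\sqrt\tau}\sqrt{2^{1-j}F_j},\qquad\sum_{l\in B_i}b(d_l)\le\frac{b(\tau)}{\sqrt\tau}\sqrt{k2^iF_i}.$$
The left side of (3.1) is at least $U_{j-1}/3k$. Dividing (3.1) by $U_j$ yields
$$\gamma(\varepsilon4^{-j})(1-\phi_j)\le3\sqrt2\,k^{5/2}\sum_{i\le j}2^{(i-j)/2}\sqrt{\phi_i\phi_j}.$$
We sum over $j$ and use $\gamma\le1$ and $2\sqrt{\phi_i\phi_j}\le\phi_i+\phi_j$. Since $\phi_0=1$ and $\phi_j\le\log(U_j/U_{j-1})$ for $j\geq1$, this gives
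$$\sum_{j=1}^J\gamma(\varepsilon4^{-j})\le16k^{5/2}\sum_{j=0}^J\phi_j\le16k^{5/2}\log\frac{9kM}\varepsilon.$$
Finally, $\varepsilon4^{-J-1}\le k/n$, and so
$$I(n)\le\log k+\log\frac4\varepsilon+\log4\cdot\sum_{j=1}^J\gamma(\varepsilon4^{-j})\le24k^{5/2}\log\frac{9kM}\varepsilon.$$
This is the claim. □

**Corollary 3.2.** *Under the same assumptions, $\operatorname{res}(x_n)\le a\big(k^2a(d(n))b(d(n))\big)$ for all $n\ge1$. If $I$ is unbounded, this gives a rate of asymptotic regularity depending only on $a,b,k,M$.*

*Proof.* The set $\Omega_j$ contains some $w\in\{x_{n+1},\dots,x_{n+k}\}$. As $d$ is nonincreasing,
$$D_f(P^f_{\Omega_j}x_n,x_n)\le D_f(w,x_n)\le\langle w-x_n,\nabla fw-\nabla fx_n\rangle\le k^2a(d(n))b(d(n)).$$
The gauge $a$ applies since $D_f(z,P^f_{\Omega_j}x_n)\le D_f(z,x_n)\le M$. □

## 4. A matching lower bound

We now prescribe orbits first and construct $f$ afterwards. This needs two lemmas, whose proofs are in the appendix.

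**Lemma 4.1.** *Let $a$ be a gauge and $H$ a Hilbert space. There is a convex $\Phi_a:H\to[0,\infty)$ with $\Phi_a(0)=0$ and $1$-Lipschitz gradient such that*

1. *$\|x-y\|\le8a(D_{\Phi_a}(x,y))$ for all $x,y$,*
2. *$\|x\|\le a(t)$ implies $D_{\Phi_a}(x,0)+D_{\Phi_a}(0,x)\le t$.*

**Lemma 4.2.** *Let $a,b$ be gauges, $H$ a Hilbert space and $L\ge1$. Let $\Theta:H\to\mathbb R$ be convex with $1$-Lipschitz gradient and $\|y-y'\|\le Lb(D_\Theta(y,y'))$ for all $y,y'$. Let $(x_\iota,y_\iota,f_\iota)$ be a bounded family in $H\times H\times\mathbb R$. Assume that the numbers $\Delta_{\iota\kappa}:=f_\iota-f_\kappa-\langle x_\iota-x_\kappa,y_\kappa\rangle$ satisfy*
$$D_\Theta(y_\kappa,y_\iota)\le L\Delta_{\iota\kappa},\qquad\|x_\iota-x_\kappa\|\le La(\Delta_{\iota\kappa}).\tag{4.1}$$
*Then there is an admissible $f$ with $f(x_\iota)=f_\iota$ and $\nabla fx_\iota=y_\iota$ that has gauges $(Ka,Kb)$, where $K\geq1$ depends only on $L$.*

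**Theorem 4.3.** *There are absolute constants $K_0,C_0$ with the following property. Let $a,b$ be gauges with $a(t),b(t)\ge K_0\sqrt t$. Then there are an admissible $f$ on $\ell^2$ with gauges $(a,b)$, closed subspaces $\Omega_1,\Omega_2$ and $c>0$ such that for every $n\ge1$, some $x_0\in\Omega_2$ with $\|x_0\|=1$ and $D_f(0,x_0)=1/2$ satisfies*
$$\min\{D_f(x_n,x_{n-1}),\|x_n-x_{n-1}\|\}\ge c\,e^{-C_0I(n)}.$$

*Proof.* For arbitrary gauges $a,b$ we construct such an example with gauges $(Ka,Kb)$, where $K$ is absolute. The theorem then follows with $K_0:=K$ by passing to $(a/K,b/K)$, which multiplies $I$ by $K^2$. Throughout, $C$ denotes absolute constants.

*Step 1: A curve.* Fix once and for all $\eta\in C_c^\infty(1,2)$ with $\int\eta(u)^2du/u=1$. Let $\alpha\in(0,1/4]$, to be chosen in Step 2. Choose an integer $s_0\ge3$ such that $a$ and $b$ are at most $1$ at $1/(s_0-1)$.

Write $\gamma_s:=\gamma(1/s)$. Then $\gamma_s$ is nonincreasing and $s\gamma_s$ is nondecreasing. Hence $\gamma_s$ is locally Lipschitz, with derivative at most $1/s$ in modulus. Also $s\gamma_s\ge1$ for $s\ge s_0-1$.

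In $H_0:=L^2((s_0-1,\infty),du/u)$ define
$$r(s):=e^{\alpha I(s)},\qquad Z(s)(u):=r(s)\eta(u/s),\qquad\beta(u):=\sqrt{\gamma_u}\,a(1/u)\le1,$$
and, for $s\ge s_0$,
$$V(s):=\beta Z(s),\qquad W(s):=\frac{Z(s)-Z(s-1)}\beta,\qquad h(s):=\frac{r(s)^2-r(s-1)^2}4.$$
We have $\|Z(s)\|=r(s)$ and $r'(s)=\alpha\gamma_sr(s)/s$, so $r(2s)\le2r(s)$. With $r=r(s)$, differentiation gives
$$\begin{gathered}\|Z'(s)\|\le\frac{Cr}s,\qquad\|Z'(s)-Z'(s-1)\|\le\frac{Cr}{s^2},\\ \frac{\alpha\gamma_sr^2}{8s}\le h(s)\le\alpha r^2,\qquad|h'(s)|\le\frac{C\alpha r^2}{s^2}.\end{gathered}\tag{4.2}$$
The function $Z(s)$ is supported in $[s,2s]$ and $\beta$ is nonincreasing. For $u\in[s-1,2s]$ we have $1/\beta(u)=u\sqrt{\gamma_u}\,b(1/u)\le4s\sqrt{\gamma_s}\,b(1/s)$. Hence
$$\|V(s)\|\le r\sqrt{\gamma_s}\,a(1/s),\qquad\|W(s)\|\le Cr\sqrt{\gamma_s}\,b(1/s),\qquad\|W'(s)\|\le\frac{Cr}s.\tag{4.3}$$
In $L^2((0,\infty),du/u)$, the quotient $\|\eta-\eta(\cdot/\lambda)\|/(\lambda-1)$ is continuous and positive for $\lambda\in(1,2]$ and has a positive limit at $1$. Therefore
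$$\|Z(s)-Z(s')\|\ge\frac{r(s)(s'-s)}{Cs}\qquad(s\le s'\le2s).\tag{4.4}$$

*Step 2: Normalized copies.* Let $H$ be the Hilbert sum of copies of $H_0$ indexed by the integers $N\ge s_0$. Let $B$ be multiplication by $\beta$ in every copy. For $\iota=(N,s)$ with $s\in[s_0;N]$, let $Z_\iota,Z_\iota^+,V_\iota,W_\iota$ be the vectors $Z(s),Z(s-1),V(s),W(s)$, divided by $r(N)$ and placed in the $N$-th copy. Put $h_\iota:=h(s)/r(N)^2$. We add one more index, for which all these objects are zero. Then
$$V_\iota=BZ_\iota,\qquad BW_\iota=Z_\iota-Z_\iota^+,\qquad4h_\iota=\|Z_\iota\|^2-\|Z_\iota^+\|^2.\tag{4.5}$$
If $\alpha$ is a sufficiently small absolute constant, then for all $\iota,\kappa$:
$$\begin{gathered}\|Z_\iota^+-Z_\kappa^+\|+\|V_\iota-V_\kappa\|+\|W_\iota-W_\kappa\|\le C\|Z_\iota-Z_\kappa\|,\\|h_\iota-h_\kappa|\le\tfrac14\|Z_\iota-Z_\kappa\|^2.\end{gathered}\tag{4.6}$$
For indices $(N,s),(N,s')$ with $s<s'\le2s$, this follows from (4.4) and the derivative bounds, using $s'-s\le(s'-s)^2$ for the second line. For all other pairs of distinct indices, $Z_\iota\perp Z_\kappa$. It then follows from $\|Z_\iota^+\|,\|V_\iota\|,\|W_\iota\|\le C\|Z_\iota\|$ and $0\le h_\iota\le\alpha\|Z_\iota\|^2$.

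Fix such an $\alpha$. For $\iota=(N,s)$ we have $\|Z_\iota\|\le1$ and $\|Z_\iota\|^2\gamma_s/s\le Ch_\iota$. So (2.4), (4.2), (4.3) and $s\gamma_s\ge1$ give an absolute $C_1\ge1$ with
$$\|Z_\iota-Z_\iota^+\|^2\le C_1h_\iota,\qquad\|V_\iota\|\le C_1a(h_\iota),\qquad\|W_\iota\|\le C_1b(h_\iota).\tag{4.7}$$

*Step 3: The function.* On $H\oplus H\cong\ell^2$ we prescribe the following triples of point, gradient and value:
$$\begin{aligned}\mathsf E_\iota&:=\big((Z_\iota,0),\ (Z_\iota,0),\ \tfrac12\|Z_\iota\|^2\big),\\ \mathsf O_\iota&:=\big((Z_\iota,V_\iota),\ (Z_\iota^+,W_\iota),\ \tfrac12\|Z_\iota\|^2+h_\iota\big).\end{aligned}$$
By (4.5), $\langle V_\iota,W_\kappa\rangle=\langle Z_\iota,Z_\kappa-Z_\kappa^+\rangle$. The numbers $\Delta$ of Lemma 4.2 are therefore
$$\begin{aligned}\Delta(\mathsf E_\iota,\mathsf E_\kappa)&=\tfrac12\|Z_\iota-Z_\kappa\|^2,&\Delta(\mathsf O_\iota,\mathsf O_\kappa)&=\tfrac12\|Z_\iota-Z_\kappa\|^2+h_\iota-h_\kappa,\\ \Delta(\mathsf O_\iota,\mathsf E_\kappa)&=\tfrac12\|Z_\iota-Z_\kappa\|^2+h_\iota,\quad&\Delta(\mathsf E_\kappa,\mathsf O_\iota)&=\tfrac12\|Z_\iota^+-Z_\kappa\|^2+h_\iota.\end{aligned}$$
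Take $\Theta(Y,W):=\frac12\|Y\|^2+\Phi_b(W/C_1)$. It has a $1$-Lipschitz gradient and satisfies $\|y-y'\|\le10C_1b(D_\Theta(y,y'))$. We check (4.1) with an absolute $L$.

For two triples of the same type, (4.6) shows that the points and the gradients both differ by at most $C\sqrt\Delta$, which suffices. For $\mathsf O_\iota$ and $\mathsf E_\kappa$, in either order, we have $h_\iota\le\Delta$. By (4.7), both $\|Z_\iota-Z_\kappa\|$ and $\|Z_\iota^+-Z_\kappa\|$ are then at most $C\sqrt\Delta$. So the points differ by at most $C\sqrt\Delta+\|V_\iota\|\le Ca(\Delta)$. By Lemma 4.1(2), the $D_\Theta$-distance of the gradients is at most $\frac12\|Z_\iota^+-Z_\kappa\|^2+h_\iota\le C\Delta$. Lemma 4.2 now provides $f$.

*Step 4: The orbits.* Let $\Omega_1$ be the graph of $B$ and $\Omega_2:=H\oplus\{0\}$. We have
$$(Z_\iota,0)-(Z_\iota^+,W_\iota)=(BW_\iota,-W_\iota)\in\Omega_1^\perp,\qquad(0,W_\iota)\in\Omega_2^\perp.$$
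By (2.1), the points of $\mathsf E_{(N,N)},\mathsf O_{(N,N)},\mathsf E_{(N,N-1)},\dots,\mathsf E_{(N,s_0)}$ form the beginning of an orbit. It has $\|x_0\|=1$ and $D_f(0,x_0)=1/2$.

Given $n$, take $N:=s_0+1+\lfloor(n-1)/2\rfloor$. Then
$$D_f(x_n,x_{n-1})=\frac{h(s_0+1)}{r(N)^2},\qquad\|x_n-x_{n-1}\|\ge\frac{\|V(s_0+1)\|}{r(N)}.$$
Since $I(N)\le I(n)+\log(s_0+1)$, both are at least $ce^{-2\alpha I(n)}$, with $c>0$ independent of $n$. □

Together with Corollary 3.2, this gives the following criterion.

**Corollary 4.4.** *Let $k\ge2$ and let $a,b$ be gauges with $a(t),b(t)\ge K_0\sqrt t$. Consider all orbits for $k$ sets and admissible functions with gauges $(a,b)$ such that $D_f(z,x_0)\le1$ for a common point $z$. These orbits have a common rate of asymptotic regularity if and only if*
$$\int_0^1\frac{dt}{a(t)b(t)}=\infty.$$
*If the integral converges, there is no common rate even for one fixed $f$ and fixed subspaces.*

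*Proof.* Sufficiency is Corollary 3.2. If $I$ is bounded, apply Theorem 4.3 with $n=2i+1$. For every $i$ it gives an orbit whose residual after $i$ cycles exceeds a fixed positive number. For $k>2$, put $\Omega_3=\dots=\Omega_k:=\Omega_2$. □

*Remark 4.5.* For $k=2$, let $D^*(n)$ be the supremum of $D_f(x_n,x_{n-1})$ over this class. We have shown
$$c\,e^{-C_0I(n)}\le D^*(n)\le18\,e^{-I(n)/136}.$$
If $a(t)b(t)$ has order $t\log^\theta(1/t)$ as $t\to0$, this gives the following behavior as $n\to\infty$.

| Range of $\theta$ | $D^*(n)$ |
|---|---|
| $\theta=0$ | $n^{-\Theta(1)}$ |
| $0<\theta<1$ | $\exp(-\Theta(\log^{1-\theta}n))$ |
| $\theta=1$ | $(\log n)^{-\Theta(1)}$ |
| $\theta>1$ | bounded away from $0$ |

Up to a scalar multiple, the smooth and strongly convex functions of condition number at most $\kappa$ are those with gauges $a(t)=b(t)=\kappa^{1/4}\sqrt{2t}$. Here $I(n)=\log n/(2\sqrt\kappa)$. So the rate is polynomial, and its best exponent has order $\kappa^{-1/2}$ as $\kappa\to\infty$.

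## 5. Step lengths and rates of metastability in $\ell^p$

Theorem 4.3 uses a specially constructed function. We now turn to $f=\|\cdot\|^p/p$ on $\ell^p$, where $1<p<\infty$ and $p\ne2$. Put $q:=p/(p-1)$ and $\bar p:=\max\{2,p\}$. The gradient of $f$ applies $\varphi(t):=\operatorname{sgn}(t)|t|^{p-1}$ to each coordinate, and we denote it by $\varphi$ as well. In this section, $c$ and $C$ are positive constants depending only on $p$.

### 5.1. Paths and their defects

A *matrix* is a real function on $\{(j,n)\in\mathbb Z^2\mid j\equiv n\bmod2\}$. We write $v\otimes w$ for the matrix $(j,n)\mapsto v(j)w(n)$. A *path* is a family $z=(z_n)_{n\in\mathbb Z}$ in $\ell^p(S)$ for some countable $S$. Its *defect* is the matrix
$$R[z](j,n):=\langle z_j,\varphi(z_n)-\varphi(z_{n-1})\rangle.$$
By (2.1), a path with zero defect is an orbit for the closed spans of its odd and of its even terms.

Defects add under $\ell^p$-sums. If $c_i\ge0$ and $\sum_ic_i\|z^i_n\|^p<\infty$ for each $n$, then
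$$R\Big[\bigoplus_ic_i^{1/p}z^i\Big]=\sum_ic_iR[z^i].$$
In particular, a random real sequence $w$ on a finite probability space defines a path $z$ with $\|z_n\|^p=\mathbb E|w_n|^p$ and $R[z]=\mathbb ER[w]$.

Call finite nonempty sets $A,B\subseteq\mathbb Z$ *opposite* if one consists of even and the other of odd numbers. The next lemma is where $p\ne2$ enters. Its proof is in the appendix.

**Lemma 5.1.** *There is $\nu=\nu(p)>0$ with the following property. Let $A,B$ be opposite. Put $(U,V):=(B,A)$ if $p>2$ and $(U,V):=(A,B)$ if $p<2$. Let $u:\mathbb Z\to[0,1]$ equal $1$ on $U$ and $0$ on $V$. For $\varepsilon\in(0,1]$ and either sign, there is a path $z$ that vanishes outside $V\cup\operatorname{supp}u$ and satisfies $\|z_n\|^p\le C\varepsilon^{-\nu}$ and*
$$R[z]=\pm1_A\otimes1_{B+1}+\mu R[u]+\varepsilon_11_A\otimes1_A+\varepsilon_21_B\otimes1_B,$$
*where $0\le\mu\le C\varepsilon^{-\nu}$ and $|\varepsilon_1|,|\varepsilon_2|\le\varepsilon$.*

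For a finitely supported matrix $e$, let $|e|_\pi$ be the infimum of $\sum|c_i|$ over all finite representations $e=\sum c_iv_i\otimes w_i$ with $\|v_i\|_\infty,\|w_i\|_\infty\le1$. This norm has three properties.

- **(N1)** It dominates every entry, and it does not increase under restriction to a product set.
- **(N2)** If finitely many $e_i$ are supported on product sets with pairwise disjoint row sets and pairwise disjoint column sets, then $|\sum e_i|_\pi\le\max|e_i|_\pi$.
- **(N3)** If $e$ is supported in a finite set $P\times P'$, then $e$ is a finite sum $\sum c_i1_{A_i}\otimes1_{B_i+1}$, with $A_i,B_i$ opposite, $A_i\subseteq P$, $B_i+1\subseteq P'$ and $\sum|c_i|\le9|e|_\pi$.

The first is clear. For (N2), suppose all $|e_i|_\pi<1$. Write $e_i=\mathbb E\,v_i\otimes w_i$ with random $v_i,w_i$ bounded by $1$ and supported on the respective sets. With independent symmetric signs $\sigma_i$, we then have $\sum e_i=\mathbb E(\sum\sigma_iv_i)\otimes(\sum\sigma_iw_i)$. For (N3), split each term of a nearly optimal representation according to parity and the signs of its two factors, and decompose the factors into level sets.

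### 5.2. A bounded path with a single defect

Fix an integer $s\ge10\nu+10$ and let $\Lambda$ be a large integer. The constants $C$ will not depend on $\Lambda$. For $i\in\mathbb Z$ put
$$\lambda_i:=|i|+\Lambda,\qquad l_i:=\lambda_i^s,\qquad m_i:=\lambda_i^{s+3},\qquad\omega_i:=\lambda_i^{-s-5}.$$
We take $\Lambda$ so large that these numbers change by at most a factor $2$ when $i$ changes by at most $20$.

Partition $\mathbb Z$ into consecutive intervals $Q_i$ of length $m_i$, with $0\in Q_0$. Partition each $Q_i$ into $\lambda_i^3$ intervals of length $l_i$, called *cells*. Two cells are *near* if they are equal or adjacent. Put $Q_i^*:=Q_{i-1}\cup Q_i\cup Q_{i+1}$ and
$$\theta_i(n):=\max\{0,1-4\operatorname{dist}(n,Q_i^*)/m_i\},\qquad u_{i\sigma}:=\theta_i^q\,1_{\sigma+2\mathbb Z}\quad(\sigma=0,1).$$
Then $\theta_i$ is supported in $Q_{i-2}\cup\dots\cup Q_{i+2}$, and $R[u_{i0}]+R[u_{i1}]=\theta_i^q\otimes\theta_i^p$.

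A matrix $e$ is *banded* if it vanishes on $Q_{i'}\times Q_i$ whenever $|i-i'|>5$. Let $e^i$ be its restriction to the columns in $Q_i$, and $e^i_{\rm near}$ the restriction of $e^i$ to products of near cells. These products form three families of the kind in (N2), so
$$|e^i_{\rm near}|_\pi\le3\max\{|e1_{P\times P'}|_\pi\mid P,P'\text{ near},\ P'\subseteq Q_i\}\le3|e^i|_\pi.\tag{5.1}$$
For banded $e$ define
$$\|e\|_*:=\sup_i\ \omega_i^{-1}\max\{|e^i_{\rm near}|_\pi,\ \lambda_i^{-3}|e^i|_\pi\}.$$

The following lemma halves a defect, up to multiples of the $R[u_{i\sigma}]$.

**Lemma 5.2.** *Let $\Lambda$ be sufficiently large, and let $e$ be banded with $\|e\|_*\le\delta$. There are a path $z$ with $\sup_n\|z_n\|^p\le\delta$, numbers $0\le c_{i\sigma}\le C\delta\omega_i$ and a banded $e'$ with $\|e'\|_*\le\delta/2$ such that*
$$e+R[z]=e'+\sum_{i,\sigma}c_{i\sigma}R[u_{i\sigma}].$$

*Proof.* By homogeneity, let $\delta=1$. We treat each $e^i$ in two parts and let $z$ be the $\ell^p$-sum of all the paths used.

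The matrix $e^i_{\rm near}$ is supported in $Q_i^*\times Q_i$. Decompose it by (N3), with total weight at most $9\omega_i$. All the sets $A,B$ that occur lie in $Q_i^*$. So we can cancel each term by a suitably scaled path from Lemma 5.1, with a fixed $\varepsilon$ and with $u=u_{i\sigma}$, where $\sigma$ is the parity of $U$. This produces coefficients $c_{i\sigma}\le C\varepsilon^{-\nu}\omega_i$ and a remainder supported in $Q_i^*\times Q_i^*$ of norm at most $18\varepsilon\omega_i$.

The matrix $e^i-e^i_{\rm near}$ is a sum of at most $C\lambda_i^6$ restrictions of $e^i$ to products of cells that are not near. Each has norm at most $\lambda_i^3\omega_i$. Decompose them by (N3), with total weight at most $C\lambda_i^9\omega_i$. Now every pair $A,B$ has distance at least $l_i/2$. Cancel each term by Lemma 5.1, with $\lambda_i^{-10}$ in place of $\varepsilon$ and with
$$u=\vartheta^q,\qquad\vartheta(n):=\max\{0,1-2\operatorname{dist}(n,U)/l_i\}.$$
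As $\varphi(u)=\vartheta^p$, we have $|R[u]|_\pi\le2p/l_i$. This time we count $\mu R[u]$ as part of the remainder. The remainder then has norm at most
$$C\lambda_i^9\omega_i\big(\lambda_i^{-10}+\lambda_i^{10\nu-s}\big)\le C\omega_i/\Lambda.$$
Each of its terms is supported in the square of an interval of length at most $4l_i$ inside $Q_{i-6}\cup\dots\cup Q_{i+6}$.

Hence the sum $e'$ of all remainders is banded, and $|(e')^i|_\pi\le C(\varepsilon+1/\Lambda)\omega_i$. By (5.1), we get $\|e'\|_*\le1/2$ on fixing $\varepsilon=\varepsilon(p)$ small and then taking $\Lambda$ large. The paths used for $e^i$ vanish outside $Q_{i-6}\cup\dots\cup Q_{i+6}$. They contribute at most $C(\varepsilon^{-\nu}+\lambda_i^{9+10\nu})\omega_i\le C/\Lambda$ to $\|z_n\|^p$. So $\|z_n\|^p\le1$ for large $\Lambda$. □

**Proposition 5.3.** *There is a bounded path $z$ with $R[z]=-1_{\{0\}}\otimes1_{\{0\}}$.*

*Proof.* Put
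$$E_n:=1+q\sum_{n'>n}\sum_i\omega_i\theta_i(n')^{p+q},\qquad S_n:=\sum_i\theta_i(n)^{pq}\in[3,5].$$
Since $\sum_i\omega_im_i\le C/\Lambda$, we have $1\le E_n\le2$ for large $\Lambda$. Define a path $y$ in $\ell^p(\mathbb Z)$ and a banded matrix $G$ by
$$y_n:=(E_n/S_n)^{1/p}\big(\theta_i(n)^q\big)_{i\in\mathbb Z},\qquad G:=R[y]+\sum_i\omega_i\,\theta_i^q\otimes\theta_i^p.$$
Then $\|y_n\|^p=E_n$ and $\varphi(y_n)=(E_n/S_n)^{1/q}(\theta_i(n)^p)_i$. The $i$-th coordinates of $y_n$ and of $\varphi(y_n)$ are $C/m_i$-Lipschitz in $n$. Thus $G^i$ is a sum of at most $14$ terms $v_h\otimes w_h$, where $|v_h|\le1$, $v_h$ is $C/m_i$-Lipschitz and $|w_h|\le C/m_i$. In particular,
$$|G^i|_\pi\le C/m_i=C\lambda_i^2\omega_i.$$

On the diagonal, $R[y](n,n)=D_f(y_n,y_{n-1})+(E_n-E_{n-1})/q$. By the choice of $E_n$, for $n\in Q_i$ we get
$$0\le G(n,n)=D_f(y_n,y_{n-1})\le\|y_n-y_{n-1}\|\,\|\varphi(y_n)-\varphi(y_{n-1})\|\le C/m_i^2.$$
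Let $P,P'$ be near cells with $P'\subseteq Q_i$, and fix $n_0\in P'$. On $P\times P'$,
$$G(j,n)=\sum_h(v_h(j)-v_h(n_0))w_h(n)+\Big[G(n,n)-\sum_h(v_h(n)-v_h(n_0))w_h(n)\Big].$$
The bracket depends only on $n$. Hence $|G1_{P\times P'}|_\pi\le Cl_i/m_i^2=C\omega_i/\lambda_i$. With (5.1), this shows $\|G\|_*\le C/\Lambda$.

Put $\tau:=\omega_0/\Lambda$ and $e_0:=G+\tau1_{\{0\}}\otimes1_{\{0\}}$, so that $\|e_0\|_*\le C/\Lambda$. Apply Lemma 5.2 repeatedly, starting from $e_0$. The remainders tend to zero entrywise. Summing the resulting identities, we obtain paths $z^h$ with $\sum_h\sup_n\|z^h_n\|^p<\infty$ and
$$e_0+\sum_hR[z^h]=\sum_{i,\sigma}c_{i\sigma}R[u_{i\sigma}],\qquad0\le c_{i\sigma}\le C\omega_i/\Lambda.$$
For large $\Lambda$ we have $c_{i\sigma}\le\omega_i$. The path
$$y\oplus\bigoplus_hz^h\oplus\bigoplus_{i,\sigma}(\omega_i-c_{i\sigma})^{1/p}u_{i\sigma}$$
is then bounded and has defect $G-e_0=-\tau1_{\{0\}}\otimes1_{\{0\}}$. Multiply it by $\tau^{-1/p}$. □

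### 5.3. Prescribing the step lengths

Shifts of this path can compensate for large steps inserted at arbitrary times.

**Theorem 5.4.** *Let $1<p<\infty$, $p\ne2$ and $f=\|\cdot\|^p/p$ on $\ell^p$.*

1. *For closed convex sets containing $0$, every orbit with $\|x_0\|\le1$ satisfies $\sum_n\|x_n-x_{n-1}\|^{\bar p}\le C$.*
2. *There are closed subspaces $\Omega_1,\Omega_2\subseteq\ell^p$ with the following property. For every nonnegative sequence $(\delta_n)_{n\ge1}$ with $\sum_n\delta_n^{\bar p}\le1$, there is $x_0\in\Omega_2$ with $\|x_0\|\le1$ and*
$$\|x_n-x_{n-1}\|\ge c\,\delta_n\quad\text{for all }n\ge1.$$

*Proof.* (1) As $D_f(0,x)=\|x\|^p/q$, the orbit stays in the unit ball. There one has $D_f(x,y)\ge c\|x-y\|^{\bar p}$ (see [14] and [1, Proposition 2.9]). Now use (2.3).

(2) First let $\delta\ne0$ be finitely supported, and put $\delta_n:=0$ for $n\le0$. We construct a path $w^\delta$ with
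$$R[w^\delta]=0,\qquad\sup_n\|w^\delta_n\|\le C\|\delta\|_{\bar p},\qquad\|w_n^\delta-w^\delta_{n-1}\|\ge\delta_n.\tag{5.2}$$
By homogeneity, assume $\|\delta\|_{\bar p}=1$. Let $z^{(n)}$ be the shift of the path in Proposition 5.3 that has defect $-1_{\{n\}}\otimes1_{\{n\}}$. If $p>2$, take $w^\delta:=\bigoplus_n\delta_n(z^{(n)}\oplus1_{\{n\}})$.

If $p<2$, let $\xi_n:=\varphi^{-1}(1+\sigma_n\delta_n/2)$ with independent symmetric signs $\sigma_n$. Only finitely many signs matter. For $j\ne n$ we have $\mathbb E\,\xi_j\varphi(\xi_n)=\mathbb E\,\xi_j$. So the path defined by $\xi$ has defect
$$\sum_nc_n1_{\{n\}}\otimes1_{\{n\}},\qquad c_n:=\tfrac12\delta_n\mathbb E\,\sigma_n\xi_n\in[0,C\delta_n^2].$$
Its $n$-th step has length at least $\mathbb E\,\sigma_n(\xi_n-\xi_{n-1})=\mathbb E\,\sigma_n\xi_n\ge c\delta_n$. Hence a constant multiple of $\xi\oplus\bigoplus_nc_n^{1/p}z^{(n)}$ satisfies (5.2).

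Place the countably many paths $w^\delta$ with rational $\delta$ on disjoint sets of coordinates. Let $\Omega_1$ be the closed span of all their odd terms, and $\Omega_2$ that of all their even terms.

Given an arbitrary $\delta$ with $\|\delta\|_{\bar p}\le1$, cut it into consecutive finite blocks such that block $h\ge0$ has norm at most $2^{-h}$. Discard the zero blocks. Round the others up, on the same supports, to rational sequences $\delta^h$ of norm at most $2^{1-h}$. By (2.1) and (5.2), $x_n:=\sum_hw_n^{\delta^h}$ is an orbit with $x_0\in\Omega_2$, $\|x_0\|\le C$ and $\|x_n-x_{n-1}\|\ge\delta_n$. Dividing it by $C$ completes the proof. □

So the iteration of the counterfunction in [10, Corollary 5.4] cannot be avoided, and we can say how many iterations are needed.

**Corollary 5.5.** *For the subspaces in Theorem 5.4, let $\Phi^*$ be the least common rate of metastability of the orbits with $x_0\in\Omega_2$ and $\|x_0\|\le1$. For every $\varepsilon>0$ and every nondecreasing $g$:*
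$$\widetilde g^{(\lfloor c\varepsilon^{-\bar p}\rfloor)}(0)\le\Phi^*(\varepsilon,g)\le\widetilde g^{(\lfloor C\varepsilon^{-\bar p}\rfloor)}(0).$$

*Proof.* Here $\operatorname{res}(x_{2i})=\|x_{2i+1}-x_{2i}\|$. Call $i$ *bad* if this is at least $\varepsilon$, and put $n_h:=\widetilde g^{(h)}(0)$.

By Theorem 5.4(1), at most $K:=\lfloor C\varepsilon^{-\bar p}\rfloor$ indices are bad. So one of the disjoint intervals $[n_h;n_h+g(n_h)]$, $0\le h\le K$, contains no bad index.

Now let $K':=\lfloor c\varepsilon^{-\bar p}\rfloor$ with $c$ small. By Theorem 5.4(2), there is an orbit for which $n_1-1,\dots,n_{K'}-1$ are all bad. If $n_{h-1}\le n<n_h$ with $h\le K'$, then
$$n\le n_h-1=n_{h-1}+g(n_{h-1})\le n+g(n).$$
So $[n;n+g(n)]$ contains a bad index for every $n<n_{K'}$. □

## Appendix

*Proof of Lemma 4.1.* The function $m(t):=a^{-1}(t)/t^2$ is continuous and nondecreasing on $(0,\infty)$, with values in $(0,1]$. Let $\psi''=m$ with $\psi(0)=\psi'(0)=0$, and put $\Phi_a(x):=\psi(\|x\|)$. At a point of norm $t>0$, the Hessian has eigenvalues $m(t)$ and $\psi'(t)/t$. Both lie in $[m(t/2)/2,m(t)]$. So $\Phi_a$ is convex with $1$-Lipschitz gradient, and
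$$D_{\Phi_a}(x,0)+D_{\Phi_a}(0,x)=\|x\|\psi'(\|x\|)\le a^{-1}(\|x\|).$$
This is (2).

For (1), let $t:=\|x-y\|>0$. The $\tau\in[0,1]$ with $\|y+\tau(x-y)\|<t/4$ form an interval of length at most $1/2$. The integral of $1-\tau$ over the remaining $\tau$ is at least $1/8$. Taylor's formula gives $D_{\Phi_a}(x,y)\ge m(t/8)t^2/16\ge a^{-1}(t/8)$. □

*Proof of Lemma 4.2.* We use the standard inequality $\|\nabla\Theta y-\nabla\Theta y'\|^2\le2D_\Theta(y,y')$. Put $\varepsilon:=1/(2L)$, $L':=2(L+1)$ and
$$\hat x_\iota:=x_\iota-\varepsilon\nabla\Theta y_\iota,\qquad\hat f_\iota:=f_\iota-\varepsilon\big(\langle\nabla\Theta y_\iota,y_\iota\rangle-\Theta(y_\iota)\big).$$
The triples $(\hat x_\iota,y_\iota,\hat f_\iota)$ have $\hat\Delta_{\iota\kappa}=\Delta_{\iota\kappa}-\varepsilon D_\Theta(y_\kappa,y_\iota)\ge\Delta_{\iota\kappa}/2$, and
$$\|\hat x_\iota-\hat x_\kappa\|\le(L+1)a(\Delta_{\iota\kappa})\le L'a(\hat\Delta_{\iota\kappa}).$$
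By Lemma 4.1(2), $\Phi_a((\hat x_\iota-\hat x_\kappa)/L')\le\hat\Delta_{\iota\kappa}$. Hence the continuous convex function
$$\Psi(x):=\sup_\kappa\Big[\hat f_\kappa+\langle x-\hat x_\kappa,y_\kappa\rangle+\Phi_a\big((x-\hat x_\kappa)/L'\big)\Big]$$
satisfies $\Psi(\hat x_\iota)=\hat f_\iota$ and $y_\iota\in\partial\Psi(\hat x_\iota)$. By Lemma 4.1(1), the inequality
$$\tfrac12\Psi(x)+\tfrac12\Psi(x')-\Psi\big(\tfrac{x+x'}2\big)\ge a^{-1}\big(\|x-x'\|/16L'\big)$$
holds with any function in the supremum in place of $\Psi$, and so it holds for $\Psi$. Consequently, for $y'\in\partial\Psi(x')$,
$$\|x-x'\|\le16L'\,a\big(\Psi(x)-\Psi(x')-\langle x-x',y'\rangle\big).\tag{A.1}$$

Put $f:=(\Psi^*+\varepsilon\Theta)^*$. Recall that a proper lower semicontinuous convex function is supercoercive exactly when its conjugate is bounded on bounded sets [2]. Both $\Psi$ and $\Theta$ are supercoercive. So $f^*=\Psi^*+\varepsilon\Theta$ is supercoercive and bounded on bounded sets, and the same then holds for $f$.

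We have $y\in\partial f(x)$ if and only if $y\in\partial\Psi(\hat x)$ for $\hat x:=x-\varepsilon\nabla\Theta y$. In particular $y_\iota\in\partial f(x_\iota)$, and the Fenchel equality gives $f(x_\iota)=f_\iota$. For $y\in\partial f(x)$ and $y'\in\partial f(x')$, the same equality gives
$$D:=f(x)-f(x')-\langle x-x',y'\rangle=\big[\Psi(\hat x)-\Psi(\hat x')-\langle\hat x-\hat x',y'\rangle\big]+\varepsilon D_\Theta(y',y).$$
Both terms on the right are nonnegative. By (2.4) and (A.1),
$$\|y-y'\|\le L\sqrt{2L}\,b(D),\qquad\|x-x'\|\le16L'a(D)+\sqrt{2\varepsilon D}\le(16L'+1)a(D).$$
Let $K$ be the larger of the two constants.

For $y\neq y'$, the bound $D\le\|x-x'\|\|y-y'\|$ gives $b^{-1}(\|y-y'\|/K)/\|y-y'\|\le\|x-x'\|$. The function $t\mapsto b^{-1}(t/K)/t$ is positive and increasing, so $\partial f$ is single-valued and uniformly continuous. The same argument applies to $\partial f^*$. Thus $f$ and $f^*$ are uniformly Fréchet differentiable, and $f$ has gauges $(Ka,Kb)$. The latter implies total convexity on bounded sets, so $f$ is admissible. □

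*Proof of Lemma 5.1.* Since $p\ne2$, every nontrivial linear combination of $t$ and $\varphi(t)$ is odd and unbounded. So the graph of $\varphi$ lies in no half-plane, and its convex hull is $\mathbb R^2$. Hence every pair of real numbers equals $(\mathbb EY,\mathbb E\varphi(Y))$ for some finitely valued random variable $Y$.

Suppose that $\xi,\zeta$ are finitely valued random variables with
$$\mathbb E\xi=\mathbb E\varphi(\xi)=1,\qquad\mathbb E\zeta=\mathbb E\varphi(\zeta)=0.\tag{A.2}$$
Let the random sequence $w$ equal $\xi$ on $U$, $\zeta$ on $V$ and $u$ elsewhere. Then $\mathbb E\,w_j\varphi(w_n)-u_j\varphi(u_n)$ vanishes unless $j,n\in U\cup V$. On the four products of $U$ and $V$ it equals
$$c_{UU}=\mathbb E(\xi-1)(\varphi(\xi)-1),\quad c_{VV}=\mathbb E|\zeta|^p,\quad c_{UV}=\mathbb E\,\xi\varphi(\zeta),\quad c_{VU}=\mathbb E\,\zeta\varphi(\xi).$$
As $A,B$ are opposite,
$$\mathbb ER[w]=R[u]+c_{AA}1_A\otimes1_A+c_{BB}1_B\otimes1_B-c_{AB}1_A\otimes1_{B+1}-c_{BA}1_B\otimes1_{A+1}.$$

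It remains to choose $\xi$ and $\zeta$. Let $0<t\le1/2$, let $\sigma$ be a symmetric sign, and put $\theta:=\mathbb E\varphi(1+\sigma t)-1=O(t^2)$. Let $Y$ be independent of $\sigma$, with
$$(\mathbb EY,\mathbb E\varphi(Y))=\begin{cases}(\pm1,0)&\text{if }p>2,\\(0,\pm1)&\text{if }p<2.\end{cases}$$
Let $Y'$ satisfy $(\mathbb EY',\mathbb E\varphi(Y'))=(1,1-\operatorname{sgn}\theta)$. Both can be taken from a finite list depending only on $p$. Using an independent coin, put
$$(\xi,\zeta):=\begin{cases}(1+\sigma t,\ \sigma t^{2/p}Y)&\text{with probability }1/(1+|\theta|),\\(Y',0)&\text{otherwise.}\end{cases}$$
Then (A.2) holds, $c_{UU}$ and $c_{VV}$ are $O(t^2)$, and
$$c_{VU}=\frac{t^{2/p}\,\mathbb EY\cdot\mathbb E\,\sigma\varphi(1+\sigma t)}{1+|\theta|},\qquad c_{UV}=\frac{t^{1+2/q}\,\mathbb E\varphi(Y)}{1+|\theta|}.$$
Here $\mathbb E\,\sigma\varphi(1+\sigma t)$ is positive and of order $t$. Put $\beta:=|1-2/p|\in(0,1)$. In both cases $c_{BA}=0$, while $c_{AB}$ has the sign of our choice and $|c_{AB}|\ge ct^{2-\beta}$.

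Multiply the path defined by $w$ by $\mu^{1/p}$, where $\mu:=1/|c_{AB}|\le Ct^{-2}$. The coefficients of $1_A\otimes1_A$ and $1_B\otimes1_B$ become $O(t^\beta)$, and $\|z_n\|^p\le C\mu$. Taking $t:=c\varepsilon^{1/\beta}$ with $c$ small proves the lemma with $\nu:=2/\beta$. □
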